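# Spectral Risk Minimization Without Tables: What Cyclic and Randomized Access Achieve in Small Memory

Claude

*Autonomous unpublished manuscript*

**Abstract.** Linearly convergent methods for penalized spectral risk minimization, such as DRAGO, store tables with one entry for each of the $n$ examples. We determine what can be done without them. We consider algorithms with $S$ bits of memory that read the data as DRAGO does, through a cyclic pointer together with uniformly random indices. With polylogarithmically many passes, the optimal dimension-free error is $\tilde\Theta(1/(nS^2))$, compared with $\tilde\Theta(1/S^3)$ for cyclic access alone. Linear convergence requires $\tilde\Omega(n)$ bits, even for affine losses of one variable and constant condition numbers. The upper bounds come from a multilevel estimator for isotonic regression. The lower bounds come from complex hypercontractivity and a Fourier tail bound for products of bounded functions.

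## 1 Introduction

Distributionally robust optimization (DRO) trains a model against the worst reweighting of its $n$ examples. We study the penalized spectral risk

$$
\mathcal R(w):=\max_{q\in\mathcal Q(\sigma)}\Big\{\sum_{i=1}^n q_i\ell_i(w)-\frac{\nu n}{2}\|q-\mathbf 1/n\|_2^2\Big\}+\frac\mu2\|w\|_2^2,\qquad w\in\mathbb R^d. \tag{1}
$$

The penalty is a $\chi^2$-divergence. The uncertainty set $\mathcal Q(\sigma)$ is the convex hull of the permutations of $\sigma$, where $\sigma_j=\int_{(j-1)/n}^{j/n}s$ for a nondecreasing probability density $s$ on $[0,1]$. Standard choices are the extremile, $s(t)=rt^{r-1}$, and the exponential spectrum, $s(t)\propto e^{rt}$.

DRAGO (Mehta, Diakonikolas and Harchaoui, 2024) solves well-conditioned instances of (1) in $O(\log(1/\varepsilon))$ passes. With batch size one, each iteration reads one example in cyclic order and two at random, and updates tables of losses, gradients and weights. Its predecessors LSVRG and Prospect also store vectors of length $n$ (Mehta et al., 2023; Mehta, Roulet, Pillutla and Harchaoui, 2024).

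In empirical risk minimization such tables are optional, since SVRG converges linearly while storing a few $d$-vectors (Johnson and Zhang, 2013). They are also optional for the conditional value-at-risk, whose worst-case weights are determined by one threshold that bisection can find. This suggests the question:

> *Does linear convergence on (1) require a table? If so, how accurate can a method be without one, and does it help to combine cyclic and randomized access?*

**Contributions.** We answer all three parts; see Table 1.

1. A table is necessary. Error below $n^{-4}$ in $p$ passes requires $\Omega(n/p^4)$ bits, even when $d=1$.
2. A new algorithm, STRATA, reaches error $\tilde O(1/(nS^2))$ in polylogarithmically many passes with $S$ bits. A lower bound matches this whenever the memory holds polylogarithmically many $d$-vectors. Methods with the memory footprint of SVRG therefore stall at error $\tilde\Theta(1/(nd^2))$.
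3. With cyclic access alone the optimal error is $\tilde\Theta(1/S^3)$. Random indices thus gain a factor of about $n/S$.

| Access | Memory (bits) | Achievable error | Lower bound |
|---|---|---|---|
| Cyclic and random (DRAGO) | $\Omega(n)$ | any inverse power of $n$ | |
| Cyclic only (**ours**) | $S$ | $\tilde O(1/S^3)$ | $\tilde\Omega(1/S^3)$ |
| Cyclic and random (**ours**) | $S$ | $\tilde O(1/(nS^2))$ | $\tilde\Omega\big(\frac dS\cdot\frac1{nS^2}\big)$ |

**Table 1.** Expected suboptimality on (1) after polylogarithmically many passes, for $d\,\mathrm{polylog}\,n\le S\le n/\mathrm{polylog}\,n$.

Section 2 presents the algorithm and Section 3 the guarantees. Appendix A discusses related work, and Appendices B and C contain the proofs.

## 2 The STRATA Algorithm

**Notation & Terminology.** A *$(p,S)$-algorithm* runs for $pn$ rounds and keeps $S$ bits between rounds. In round $t$ it receives the cyclic index $1+((t-1)\bmod n)$ and two independent uniform indices. It may query these three losses without restriction and update its state by any randomized rule, which may depend on $t$. Its output is a function of the final state. A *cyclic* algorithm ignores the random indices.

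The quantities $s,\mu,\nu$ and the bound $B$ of Assumption 1 are fixed. Constants depend only on them, $n$ is sufficiently large, and tildes hide powers of $\log n$.

Fix $w$, and put $a_i=\ell_i(w)/\nu$, $g_i=\nabla\ell_i(w)$ and $s_j=n\sigma_j$. If $q$ is the maximizer in (1), then $nq$ is the Euclidean projection of $a$ onto $n\mathcal Q(\sigma)$. With the examples listed in increasing order of $a$, this projection is $a-z$, where $z$ is the nondecreasing least-squares (isotonic) fit to $(a_j-s_j)_j$ (Blondel et al., 2020). Hence

$$
\nabla\mathcal R(w)=\mu w+\frac1n\sum_{i=1}^n(a_i-z_i)g_i. \tag{2}
$$

The task is to estimate (2) without storing $a$ or $z$.

Isotonic regression is nonexpansive in $\ell_\infty$. At negligible cost we therefore round the $a_i$ and $s_j$ to a dyadic grid of mesh about $n^{-10}$, using the index $i$ in the low-order bits to make the $a_i$ distinct. Let $F$ and $F_s$ be the empirical distribution functions of $(a_i)$ and $(s_j)$. The *mass* of an interval is the fraction of the $a_i$ that it contains.

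**Algorithm Description.** STRATA runs $O(\log n)$ steps of projected gradient descent on the ball $\|w\|_2\le1/\mu$, with step size $1/(1+\mu+1/\nu)$ and estimated gradients. Its memory parameter $m\le n/4$ is a power of two. The estimator has three components.

*Buckets.* For each integer $|b|\le Rm$, with $R$ a large integer constant, cut the real line at the least grid point $x$ with $x+F(x)\ge b/m$. This produces $2Rm$ buckets, open on the left and closed on the right, each satisfying

$$
\frac1{2m}\le\text{length}+\text{mass}\le\frac2m. \tag{3}
$$

Parallel bisection finds the cuts in $O(\log n)$ cyclic passes. One more pass gives the mass of each bucket and the integral of $F$ over it.

Now move each $a_i$ to the right end of its bucket and compute the isotonic fit. This fit is constant on each bucket, so it can be computed from the masses. Call its value $Y_{-1}$. It is within $2/m$ of every $z_i$ in the bucket.

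*Local estimates.* Let $L=\lfloor\log_4n\rfloor$ and let $c_0$ be a small constant power of two. For $l=0,\dots,L$ set

$$
\eta_l=\frac{c_0}{m2^l},\qquad N_l=4^{L-l},\qquad P_l=\max\{1,m/N_l\},\qquad R_l=\max\{1,N_l/m\}.
$$

The level-$l$ *cells* divide each bucket into $2^{l+1}/c_0$ equal parts, so they have length at most $\eta_l$. The parent of a level-$0$ cell is its bucket. For a cell $C$ with midpoint $v$ and a grid point $\tau$, define

$$
\Psi_\tau(x)=\int_v^x\big[F(t)-F_s(t-\tau)\big]\,dt. \tag{4}
$$

The *offset* of a bucket is its distance in index from the bucket of $v$. The *test at $\tau$* proceeds as follows.

- Split each bucket of offset $j$ at exact quantiles into $\lceil P_l/(1+j)^2\rceil$ open pieces.
- *Scan* each piece using random indices (Lemma 5), obtaining $\hat F$ with $|\hat F-F|\le(1+j)\eta_l$ on it.
- Define $\hat\Psi_\tau(x)$ by substituting $\hat F$ for $F$ in (4) inside the buckets of $v$ and $x$. The stored exact integrals are used in between.
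- Find a grid point $\hat x\in[s_1+\tau,s_n+\tau]$ that maximizes $\hat\Psi_\tau$.

Run bisection on $\tau$ over a constant-length interval containing all the $z_i$. Keep the lower half when $\hat x>v$ and the upper half otherwise. Stop at length $\eta_l$, and call the result $Y_l(C)$.

*Multilevel correction.* The algorithm consumes random indices at the arrival times of a simulated rate-one Poisson process. Arrivals in disjoint regions of time and value are then independent. It also generates dummy arrivals with gradient zero, at rate $1/m$ per bucket, spread uniformly over the bucket. A level-$l$ *stratum* is one of the $2Rm/P_l$ consecutive runs of $P_l$ buckets. Its total arrival rate $\kappa\le3P_l/m$ is known.

> **Algorithm 1: STRATA gradient estimate at $w$**
>
> Build the buckets. In one pass, compute $\hat g=\mu w+\frac1n\sum_i(a_i-Y_{-1})g_i$.
>
> For $l=0,\dots,L$, repeat the following $R_l$ times, with one task per stratum running in parallel:
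> 1. Let $C$ be the cell of the first arrival in the stratum.
> 2. Compute $\Delta=Y_l(C)-Y_{l-1}(\text{parent of }C)$.
> 3. At the next arrival in $C$, with gradient $g$, add $\kappa\Delta g/R_l$ to $\hat g$.
>
> Return $\hat g$.

Steps 1 and 3 are given time windows of lengths $O(m\log n)$ and $O(\min\{m2^l,n\}\log n)$. A task that sees no arrival adds nothing.

Each test in Step 2 is divided into phases $h=0,\pm1,\pm2,\dots$ of predetermined lengths. In phase $h$, the task of stratum $u$ simultaneously scans all pieces of stratum $u+h$. No two tasks ever watch the same stratum at the same time, so their contributions are independent.

**Computational Complexity.** A piece at offset $j$ has mass at most $\frac2m\min\{1,(1+j)^2/P_l\}$. By Lemma 5, scanning it takes time

$$
\tilde O\big(m4^l/\max\{P_l,(1+j)^2\}\big).
$$

In phase $h$ we have $j\ge(|h|-1)P_l$, so a phase length of $\tilde O\big(m4^l/(P_l(1+|h|)^2)\big)$ suffices. It also suffices for $Y_{l-1}$, because $P_l/4\le P_{l-1}\le P_l$.

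Summing over $h$, one repetition takes time $\tilde O(m4^l/P_l)$, which also covers Steps 1 and 3. One level therefore takes time $\tilde O(4^lN_l)=\tilde O(n)$. Exact quantiles are needed only when $P_l>1$. In that case $R_l=1$, and they cost $O(\log n)$ passes with the Poisson clock stopped.

A task handles $O(P_l)$ pieces at once. From each piece it keeps only the integral of $\hat F-F_s(\cdot-\tau)$ and the maximum and maximizer of the running integral. Between phases it keeps its split points, its own bucket's summary, and the best candidate on each side. No task stores a gradient. STRATA thus uses $\tilde O(1)$ passes and $\tilde O(m+d)$ bits, with all numbers held to $O(\log n)$ bits.

## 3 Theoretical Analysis

**Assumption 1.** Each $\ell_i$ is convex, $1$-Lipschitz and $1$-smooth, with $|\ell_i(0)|\le B$. Here $\mu,\nu>0$ and $B\ge2+\nu s(1)$. The density $s$ is Lipschitz, and on some interval it is $C^2$ with $s'>0$.

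The assumption covers extremiles with $r\ge2$ and exponential spectra with $r>0$. Some lower bound on $B$ is needed, since the constraint $q\in\mathcal Q(\sigma)$ is inactive when the losses vary much less than $\nu$. All condition numbers in DRAGO's guarantee are constant on this class.

Let $\mathrm{Err}(n,d,p,S)$ be the infimum, over $(p,S)$-algorithms, of the worst-case value of $\mathbb E\,\mathcal R(\hat w)-\min\mathcal R$ under Assumption 1. Define $\mathrm{Err}_{\rm cyc}$ in the same way for cyclic algorithms.

**Theorem 2 (Upper bounds).** There is a constant $C$ such that for $1\le d,m\le n$, $p\ge\log^Cn$ and $S\ge(m+d)\log^Cn$,

$$
\mathrm{Err}\le\frac{C\log n}{nm^2},\qquad \mathrm{Err}_{\rm cyc}\le\frac{C}{m^3}.
$$

**Theorem 3 (Lower bounds).** There is a constant $c\in(0,1)$ such that the following hold, even for affine losses.

(a) If $\max\{d,\log_2n\}\le S\le cn/p^4$, then $\displaystyle\mathrm{Err}\ge\frac{c\,d}{p^{12}\,nS^3}$.

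(b) If $pS\le cn$, then $\mathrm{Err}_{\rm cyc}\ge c/(pS)^3$ for every $d\ge1$.

**Corollary 4.**

(i) Let $p\ge\log^Cn$ be polylogarithmic, and let $2d\log^Cn\le S\le cn/p^4$. Then $\mathrm{Err}_{\rm cyc}=\tilde\Theta(S^{-3})$. If also $S=\tilde O(d)$, then $\mathrm{Err}=\tilde\Theta(1/(nS^2))$. In particular, this is the order of the maximum of $\mathrm{Err}$ over the allowed dimensions.

(ii) Suppose $cn/p^4\ge2\log_2n$. Then error below $n^{-4}$ in $p$ passes requires more than $\lfloor cn/p^4\rfloor$ bits, even for $d=1$.

*Proof.* For (i), take $m=\lfloor S/(2\log^Cn)\rfloor$ in Theorem 2 and compare with Theorem 3. For (ii), take $d=1$ and $S=\lfloor cn/p^4\rfloor$ in Theorem 3(a). ∎

A method that halves its error every $\tilde O(1)$ passes goes below $n^{-4}$ in $\tilde O(1)$ passes. By (ii), it needs $\tilde\Omega(n)$ bits.

We outline the proof of Theorem 3(a). In the hard instance, the minimizer encodes sums of terms $y_j\sum_rx_{rj}$. Each sign $x_{rj}$ belongs to one example and shifts the ranks of a group of examples whose common slope is $y_j$.

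The usual reduction to two-party communication fails. Random indices let every part of the run see every part of the data, and a single pass can sample all of $y$ many times over. We instead study the characteristic function of the error on two time scales.

- While the cyclic pointer is away from $x$, the transition probabilities have exponentially small Fourier tails in $x$. We show that multiplying them costs only a polynomial factor in the degree (Lemma 8).
- While the pointer reads $x$, it crosses each row $(x_{rj})_j$ too quickly to sample much of $y$, and it cannot remember $y$. Complex hypercontractivity converts this into a contraction for each row (Lemma 9).

## 4 Conclusion

For smooth spectra, tables are necessary for linear convergence under cyclic and uniformly random access. Without tables, the best dimension-free error is $\tilde\Theta(1/(nS^2))$, and cyclic access alone cannot attain it when $S\ll n$.

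Several questions remain. When $d\ll S$, our bounds for combined access differ by a factor of about $S/d$. The lower bounds do not cover adaptively chosen indices or random contiguous blocks. Finally, STRATA is a theoretical construction: we have not optimized its arithmetic cost or its dependence on $\mu$ and $\nu$, and we report no experiments.

## Appendix A: Comparisons to Existing Literature

**DRO algorithms.** The DRAGO paper discusses how cyclic updates can shrink its gradient table. Vectors of length $n$ remain, as they do in the successor method of Mehta, Diakonikolas and Harchaoui (2025). Minibatch gradient descent (Levy et al., 2020) needs no table, but its bias is governed by the batch size and does not vanish as $n$ grows.

Levy et al. also apply multilevel Monte Carlo (Giles, 2008) to DRO, with levels indexed by batch size. We use the same telescoping principle, with levels indexed by the accuracy of a local isotonic estimate. Multi-pass selection of quantiles goes back to Munro and Paterson (1980).

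**Memory in optimization.** The work following Woodworth and Srebro (2019) concerns memory as a function of the dimension for a single Lipschitz convex function (Marsden et al., 2022; Chen and Peng, 2023; Menart et al., 2026). Our obstruction depends on the sample size, and it is present for smooth, strongly convex objectives in one dimension.

**Time-space trade-offs.** The closest model is the random-query model of Raz and Zhan (2020). In it, Dinur (2023) proved bounded-error lower bounds for parity and majority. One cyclic pass computes both functions, so those bounds do not apply here. For rank-related statistics with adaptive access, see Beame et al. (2013).

The communication problem behind Theorem 3(b) is a weighted form of Gap-Hamming (Chakrabarti and Regev, 2012). Rao and Yehudayoff (2022) also study inner products through characteristic functions. The operator viewpoint in Lemma 8 was suggested by the noncommutative method of Ben Efraim and Lust-Piquard (2008).

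## Appendix B: Convergence Analysis of STRATA

### B.1 Technical Lemmas

**Lemma 5 (Scan).** Let $I$ be an open interval of mass at most $\rho$, with $F$ known at its left end, and let $\xi\ge n^{-2}$. One can output, from left to right, a step function $\hat F$ such that $|\hat F-F|\le\xi$ almost everywhere on $I$ with probability at least $1-n^{-100}$. The procedure uses $\tilde O(1)$ bits and only arrivals in $I$. It takes time $\tilde O(\rho/\xi^2)$, and no time if $\rho\le\xi$.

*Proof.* If $\rho\le\xi$, output the value of $F$ at the left end. Otherwise traverse the binary subdivision of $I$ along grid points depth first. Its depth is $H=O(\log n)$. Put $\epsilon=\xi/(4H)$.

Each node carries a mass estimate $\hat\rho$, equal to $\rho$ at the root. A node is a leaf if it is a single grid step or if $\hat\rho\le\xi/2$. At any other node, estimate the masses of both children by counting real arrivals for time $C\hat\rho\log n/\epsilon^2$.

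Suppose all earlier estimates have error at most $\epsilon$. Then the current node has mass at most $2\hat\rho$, and Bernstein's inequality gives error at most $\epsilon$ for its children. For large $C$, a union bound covers all nodes. Every expanded node other than the root then has $\hat\rho$ at most twice its mass. Each depth therefore costs $O(\rho\log n/\epsilon^2)$ time. We abort if this budget is exceeded.

On a leaf, output the estimate of $F$ at its left end, which adds at most $H$ estimated masses to the known value. The error is at most $H\epsilon+\xi/2+\epsilon\le\xi$. ∎

Let $\Lambda\ge1$ be an integer constant with $s_{j+1}-s_j\le\Lambda/n$ for all $j$, and take $c_0\le1/(64\Lambda)$. For a point $x$, let $j(x)$ be the offset of its bucket. Let $\lambda(x)$ be the length of the part of that bucket lying between $v$ and $x$. When all scans succeed, the test with $\eta=\eta_l$ satisfies

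$$
|\hat\Psi_\tau(x)-\Psi_\tau(x)|\le\eta\big(|x-v|+j(x)\lambda(x)\big). \tag{5}
$$

**Lemma 6 (Stability).** Assume (5), and let $\gamma=64\Lambda\eta\le1/m$. Suppose $|a_i-v|\le\eta$. If $z_i<\tau-4\gamma$, then $\hat x>v$. If $z_i>\tau+4\gamma$, then $\hat x<v$.

*Proof.* The two statements are exchanged by reflecting the real line, so we prove the first. Sort the examples and put $u_j=a_j-s_j$. The optimality conditions for isotonic regression say that $\sum_{j\le t}(u_j-z_j)\ge0$, with equality when $t$ ends a maximal constant run of $z$.

*A maximizer for a shifted threshold.* Let $\tau'=\tau-2\gamma$, $e=\#\{j:z_j<\tau'\}$ and $x^*=s_e+\tau'$. Up to an additive constant,

$$
n\Psi_{\tau'}(x)=\sum_j(x-a_j)_+-\sum_j(x-\tau'-s_j)_+.
$$

With $t=\#\{j:a_j<x\}$, the right side is at most

$$
\sum_{j\le t}(\tau'-u_j)\le\sum_{j\le t}(\tau'-z_j)\le\sum_{j\le e}(\tau'-z_j)=\sum_{j\le e}(\tau'-u_j).
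$$

At $x=x^*$ it is at least the last sum. So $x^*$ maximizes $\Psi_{\tau'}$ on $\mathbb R$.

Let $e'\le e$ end the run containing $i$. Then $u_{e'}\le z_{e'}$, so $a_i-z_i\le a_{e'}-z_{e'}\le s_{e'}\le s_e$. It follows that $x^*\ge a_i+2\gamma$.

*The margin.* Let $x\le v$ be any candidate in the test, and put $y=x^*+\gamma$. Then $x+2\gamma\le y\le s_n+\tau$, so $y$ is also a candidate. Since $\Psi_{\tau'}(y-\gamma)\ge\Psi_{\tau'}(x-\gamma)$, we have $\Psi_\tau(y)-\Psi_\tau(x)\ge M:=M_1+M_2$, where

$$
M_1=\int_x^y[F(t)-F(t-\gamma)]\,dt,\qquad M_2=\int_x^y[F_s(t-\tau+\gamma)-F_s(t-\tau)]\,dt.
$$

Example $j$ contributes $\frac1n\big|[a_j,a_j+\gamma]\cap[x,y]\big|$ to $M_1$. Example $i$ alone gives $M_1\ge\gamma/(2n)$.

The interval $[x+\gamma,y]$ contains at least $n(y-x)/(2\Lambda)-1$ of the points $s_j+\tau$, and each contributes $\gamma/n$ to $M_2$. Hence $2M_1+M_2\ge\gamma(y-x)/(2\Lambda)$, and

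$$
y-x\le4\Lambda M/\gamma. \tag{6}
$$

*The error.* Consider either endpoint, $x$ or $y$, with offset $j$ and partial length $\lambda\le2/m$. Let $\rho$ be the total mass of the buckets strictly between its bucket and that of $v$. By (3), $j-1\le2m(y-x+\rho)$. Therefore

$$
j\lambda\le5(y-x)+2m\lambda\rho.
$$

Each example in those intermediate buckets contributes at least $\min\{\gamma,\lambda\}/n\ge m\gamma\lambda/(2n)$ to $M_1$. Thus $2m\lambda\rho\le4M/\gamma$.

By (5) and (6), the errors at $x$ and $y$ sum to at most

$$
\eta\big(11(y-x)+8M/\gamma\big)\le(44\Lambda+8)\,\eta M/\gamma<M.
$$

So $\hat\Psi_\tau(y)>\hat\Psi_\tau(x)$, and no candidate $x\le v$ is a maximizer. ∎

### B.2 Proof of Theorem 2

At the cost of constant factors, assume that $m\le n/4$ is a power of two. We analyze the ideal Poisson process. Rounding the clock to $O(\log n)$ bits and capping the number of rounds change the law of the run by at most $n^{-20}$ in total variation. This is harmless, because suboptimality is bounded on the ball.

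**Bias.** By Lemmas 5 and 6, bisection gives $|Y_l(C)-z_i|=O(\eta_l)$ for every example $i$ in $C$, except with probability $n^{-90}$. In every case $Y_l(C)=O(1)$.

The scans use disjoint parts of the Poisson process, so the law of $Y_l(C)$ depends only on $l$ and $C$. Write $y_l(i)$ for its mean when $C$ is the cell of example $i$.

A cell $C$ with total arrival rate $\kappa_C$ is chosen in Step 1 with probability $\kappa_C/\kappa$. The gradient in Step 3 then has mean $\frac1{n\kappa_C}\sum_{a_i\in C}g_i$ and is conditionally independent of $\Delta$. If $C$ contains an example, then $\kappa_C\ge\max\{1/n,\eta_l/2\}$, so Step 3 sees an arrival except with negligible probability. If it contains none, the task adds zero.

Up to negligible terms, level $l$ therefore has mean $\frac1n\sum_i(y_l(i)-y_{l-1}(i))g_i$. This is the correction to the estimate of $\frac1n\sum_iz_ig_i$, a sum that enters (2) with a minus sign. Accordingly, in Step 3 the vector $g$ attached to a real arrival $i$ is taken with that sign, $g=-g_i$. The levels then telescope to

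$$
\mathbb E\hat g=\mu w+\frac1n\sum_i\big(a_i-y_L(i)\big)g_i,
$$

and the bias is $O(\eta_L)=O(1/(m\sqrt n))$.

**Variance.** Level $l$ adds $O(R_lm/P_l)$ independent terms, each with second moment $O\big((P_l\eta_l/(mR_l))^2\big)$. Its variance is

$$
O\Big(\frac{P_l\eta_l^2}{mR_l}\Big)=O\Big(\frac{\eta_l^2}{N_l}\Big)=O\Big(\frac1{nm^2}\Big). \tag{7}
$$

The levels are independent, so $\mathbb E\|\hat g-\nabla\mathcal R(w)\|_2^2\le\zeta^2:=O(\log n/(nm^2))$.

**Outer loop.** Projection is nonexpansive, so (2) shows that $\mathcal R$ is $\beta$-smooth with $\beta=1+\mu+1/\nu$. Its minimizer satisfies $\|w_\star\|_2\le1/\mu$. The quantities $e_t=(\mathbb E\|w_t-w_\star\|_2^2)^{1/2}$ therefore obey

$$
e_{t+1}\le(1-\mu/\beta)e_t+\zeta/\beta.
$$

After $O(\log n)$ steps, $e_t\le2\zeta/\mu$. The expected suboptimality is then at most $\beta e_t^2/2=O(\zeta^2)$. Passes and memory were counted in Section 2.

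**Cyclic access.** Use instead $L=\lfloor\log_4m\rfloor$, $P_l=2^l$ and $R_l=1$. Split a bucket of offset $j$ into $\lceil2/(m(1+j)\eta_l)\rceil$ pieces. Each piece has mass at most $(1+j)\eta_l$, so the scans need no arrivals.

Only offsets $j=O(2^l)$ are split. Each of the $O(m/2^l)$ tasks thus stores $\tilde O(2^l)$ quantiles. Steps 1 and 3 can each be simulated in two passes: count the eligible examples, then select a random one or a dummy with the appropriate probabilities.

The first expression in (7) is now $O(2^{-l}m^{-3})$, and the bias is $O(\eta_L)=O(m^{-3/2})$. Hence $\zeta^2=O(m^{-3})$. ∎

## Appendix C: Analysis of the Lower Bounds

### C.1 The Hard Instances

Let $k,N\ge1$ satisfy $kN\le n/C_2$, with $C_2$ a large constant. Put $\delta=1/(4k)$ and $\iota(j)=1+(j\bmod d)$. Given $x\in\{\pm1\}^{N\times k}$ and $y\in\{\pm1\}^k$, use three kinds of examples.

- **Movers.** Example $(r,j)$ has index $(r-1)k+j$ and constant loss $(4j-2-x_{rj})\delta$.
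- **Probes.** For each $j$, there are $N$ examples with loss $(4j-2)\delta+y_jw_{\iota(j)}$ and $N$ examples with loss $4j\delta-y_jw_{\iota(j)}$.
- **Fillers.** There are $n_0$ examples with constant loss $-B$. The rest have constant loss $B$.

Choose $n_0$ so that $[n_0/n,(n_0+3kN)/n]$ lies in a fixed compact interval on which $s$ is $C^2$ and $0<2\lambda_-\le s'\le2\lambda_+$.

On the cube $\|w\|_\infty\le\delta/4$, the groups of equal losses keep their order and are separated by at least $\delta/2$. Within a group, $a_j-s_j$ is nonincreasing.

The group means of $a_j-s_j$ increase from each group to the next. Between movers and probes, this holds because $2\Lambda N/n<\delta/(2\nu)$ for large $C_2$. At the fillers, it holds because $B\ge2+\nu s(1)$.

The isotonic fit therefore equals the group mean on each group, and each group receives the total spectral weight of its ranks. Define

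$$
X_j=\sum_rx_{rj},\qquad\phi(t)=\int_{t/n}^{(t+N)/n}s,\qquad m_j=n_0+3N(j-1)+N/2.
$$

On the cube we then have $\mathcal R(w)=\text{const}+\langle\bar g,w\rangle+\frac\mu2\|w\|_2^2$, where

$$
\bar g=\sum_jy_j\big[\phi(m_j+X_j/2)-\phi(m_j+3N/2)\big]e_{\iota(j)}. \tag{8}
$$

For large $C_2$, we have $\|\bar g\|_\infty\le2\Lambda kN^2/n^2<\mu\delta/4$. Hence $w_\star=-\bar g/\mu$, and strong convexity gives, for every $\hat w$,

$$
\mathcal R(\hat w)-\min\mathcal R\ge\frac1{2\mu}\|\mu\hat w+\bar g\|_2^2. \tag{9}
$$

We use random instances, so we may fix the algorithm's private randomness. The random indices remain random.

### C.2 Technical Lemmas

Expectations on Boolean cubes are uniform. For a function $h$ on a cube, let $\hat h(A)$ be its Fourier coefficients, and define

$$
W^{>D}(h)=\sum_{|A|>D}|\hat h(A)|^2,\qquad T_zh=\sum_Az^{|A|}\hat h(A)\prod_{j\in A}x_j.
$$

We use the following theorem of Beckner (1975). For $q\ge2$, $1/q+1/q'=1$, and every complex-valued $h$,

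$$
\|T_{\mathrm i/\sqrt{q-1}}\,h\|_q\le\|h\|_{q'}. \tag{10}
$$

**Lemma 7 (Contraction).** Let $A\subseteq\{\pm1\}^U$ have measure $\alpha$. Suppose $|\theta_j|\le\theta_0\le1/2$ for $j\in U$, and put $V=\sum_{j\in U}\theta_j^2$. Call $y\in\{\pm1\}^U$ *bad for $A$* if

$$
\big|\mathbb E_x[\mathbf 1_A(x)e^{\mathrm i\sum_j\theta_jx_jy_j}]\big|>\alpha e^{-V/4}.
$$

Then $\alpha\cdot\mathbb P_y(y\text{ is bad for }A)\le e^{-V/(4\theta_0^2)}$.

*Proof.* Assume $\alpha>0$. Put $h=\mathbf 1_A/\alpha$ and $q=1/\sin^2\theta_0$, so that $1/\sqrt{q-1}=\tan\theta_0$. Expanding each exponential gives

$$
G(y):=\mathbb E_x\big[h(x)e^{\mathrm i\sum_j\theta_jx_jy_j}\big]=\Big(\prod_j\cos\theta_j\Big)\sum_{J\subseteq U}\hat h(J)\prod_{j\in J}(\mathrm i\,y_j\tan\theta_j).
$$

The last sum is obtained from $h$ by applying first the Markov noise operator with correlations $\tan\theta_j/\tan\theta_0\in[-1,1]$, and then $T_{\mathrm i\tan\theta_0}$.

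We have $\prod_j\cos\theta_j\le e^{-V/2}$ and $\|h\|_{q'}^q=1/\alpha$. So (10) gives $\mathbb E|G|^q\le e^{-qV/2}/\alpha$. Markov's inequality and $q\ge\theta_0^{-2}$ complete the proof. ∎

**Lemma 8 (Tails of products).** Let $g\ge1$ be an integer and $D=4g$. Suppose $h_1,\dots,h_K:\{\pm1\}^u\to[-1,1]$ satisfy $W^{>D}(h_t)\le4^{-D}$. Then $H=\prod_th_t$ satisfies

$$
W^{>64K^2g}(H)\le(u+1)K^2\,16^{-g}.
$$

*Proof.* Let $M_h$ denote multiplication by $h$. In the character basis its entries are $\hat h(A\triangle A')$. Let $\Pi_a$ be the projection onto degrees at most $a$.

Each $M_{h_t}$ has operator norm at most one. Inserting $I=\Pi_{a+tD}+(I-\Pi_{a+tD})$ between successive factors gives, by induction on $K$,

$$
\|(I-\Pi_{a+KD})M_H\Pi_a\|_{\rm HS}\le\sum_{t=1}^K\|(I-\Pi_{a+tD})M_{h_t}\Pi_{a+(t-1)D}\|_{\rm HS}\le K\,2^{u/2}\,2^{-D}.
$$

The last step holds because every entry that appears has $|A\triangle A'|>D$.

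Square this inequality, keep the columns with $|A|=a$, sum over $a$, and divide by $2^u$. For a uniformly random set $A$, the result is

$$
\sum_J\hat H(J)^2\;\mathbb P_A\big(|A\triangle J|-|A|>KD\big)\le(u+1)K^2\,16^{-2g}.
$$

The variable $|A\triangle J|-|A|$ is a sum of $|J|$ independent signs. If $|J|>64K^2g$, split these signs into $g$ groups of size at least $64K^2$. By symmetry and the Paley–Zygmund inequality, each group sum exceeds $4K$ with probability at least $3/32>1/16$. The displayed probability is then at least $16^{-g}$, which proves the claim. ∎

### C.3 Proof of Theorem 3(a)

Let $k=C_1p^3S$ and $N=\lfloor n/(C_2pk)\rfloor$, where $C_1$ and $C_2\ge4000$ are large integer constants. The hypothesis $S\le cn/p^4$ ensures $N\ge1$. Draw $x$ and $y$ uniformly.

**Step 1: Linearization.** Taylor expansion of (8) gives

$$
\bar g=b(y)+\frac N{n^2}(Z+\varrho),\qquad Z=\sum_j\lambda_jy_jX_je_{\iota(j)}.
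$$

Here $b(y)$ depends only on $y$, and $\lambda_j=n^2\phi'(m_j)/(2N)\in[\lambda_-,\lambda_+]$.

Since $|\phi''|=O(N/n^3)$, the remainder satisfies $\|\varrho\|_2=O(\sum_jX_j^2/n)$. Hence

$$
(\mathbb E\|\varrho\|_2^2)^{1/2}=O(kN/n)=O(1/C_2).
$$

Put $\hat Z=-\frac{n^2}N(\mu\hat w+b(y))$. We will prove that

$$
\mathbb E\|Z-\hat Z\|_2^2\ge\lambda_+^2dN/4. \tag{11}
$$

For large $C_2$, the remainder reduces the root mean square error by at most half. Then (9) gives suboptimality $\Omega(dN^3/n^4)=\Omega(d/(p^{12}nS^3))$, as required.

**Step 2: A random frequency.** Let $\theta_0=1/(2\sqrt N)$ and $\omega_0=\theta_0/\lambda_+$. Draw $\omega\in\mathbb R^d$ with independent coordinates equal to $0,\omega_0,-\omega_0$ with probabilities $\frac34,\frac18,\frac18$. For every vector $e$,

$$
\mathbb E_\omega e^{\mathrm i\langle\omega,e\rangle}=\prod_{a=1}^d\frac{3+\cos(\omega_0e_a)}4\ge e^{-\omega_0^2\|e\|_2^2/4}.
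$$

Except with probability $e^{-d/32}$, at least $d/8$ coordinates of $\omega$ are nonzero. We will show that every such $\omega$ satisfies

$$
\big|\mathbb E\,e^{\mathrm i\langle\omega,Z-\hat Z\rangle}\big|\le2^{-10S}. \tag{12}
$$

Since $S\ge d$, this yields

$$
\mathbb E\,e^{-\omega_0^2\|Z-\hat Z\|_2^2/4}\le e^{-d/32}+2^{-10d}\le e^{-d/64},
$$

and Jensen's inequality gives (11).

Fix such an $\omega$. Put $\theta_j=\lambda_j\omega_{\iota(j)}$ and

$$
\psi(x,y)=e^{\mathrm i\langle\omega,Z\rangle}=\exp\Big(\mathrm i\sum_{r,j}\theta_jx_{rj}y_j\Big).
$$

Every $|\theta_j|$ is at most $\theta_0$. Each coordinate equals $\iota(j)$ for at least $k/(2d)$ values of $j$. So the set $J_0=\{j:|\theta_j|\ge\theta_0\lambda_-/\lambda_+\}$ has at least $k/16$ elements.

**Step 3: Factoring the run.** Divide each pass into its first $kN$ rounds, called the *mover phase*, and nine *stretches* of at most $n/8$ rounds each. Let $\pi$ list the states at the ends of these $10p$ periods. It takes at most $2^{10pS}$ values, and

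$$
\mathbb P(\pi\mid x,y)=f_\pi(x,y)\,H_\pi(x,y).
$$

Here $f_\pi$ is the product of the transition probabilities of the $p$ mover phases, and $H_\pi$ is the product for the $K=9p$ stretches. Since $\hat Z$ is determined by $(\pi,y)$, the left side of (12) is at most

$$
\sum_\pi\mathbb E_y\big|\mathbb E_x[f_\pi H_\pi\psi]\big|. \tag{13}
$$

Fix $y$. During a stretch, $x$ is read only through a sequence $\Omega$ of at most $n/4$ random indices. The transition probability of the stretch is $h=\mathbb E_\Omega h_\Omega$, where $h_\Omega\in\{0,1\}$ depends only on the sampled coordinates of $x$.

A set $A$ of movers is entirely sampled with probability at most $4^{-|A|}$, and $\hat h_\Omega(A)=0$ otherwise. By Cauchy–Schwarz,

$$
\hat h(A)^2\le4^{-|A|}\,\mathbb E_\Omega\hat h_\Omega(A)^2.
$$

So $W^{>D}(h)\le4^{-D}$ for every $D$. Apply Lemma 8 with $g=15pS$, and put $D_*=64K^2g=O(p^3S)$. Using $S\ge\log_2n$, we obtain

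$$
W^{>D_*}\big(H_\pi(\cdot,y)\big)^{1/2}\le2^{-25pS}. \tag{14}
$$

**Step 4: The mover phases.** In the next lemma, $T_{1/2}$ acts on $x$.

**Lemma 9.** There is a constant $c_2>0$, independent of $C_1$, such that $\mathbb E_{x,y}|T_{1/2}(f_\pi\psi)|\le e^{-c_2k}$ for every $\pi$, provided $C_1$ is large enough.

*Proof.* The operator $T_{1/2}$ chooses a uniformly random set $E$ of movers and averages over their signs. Also $f_\pi=\mathbb E_\Omega f_\Omega$, where $\Omega$ now lists the random indices of all mover phases. The function $f_\Omega$ indicates that every mover phase takes its prescribed initial state to its prescribed final state.

For each row $r$, let $U_r$ be the set of $j\in J_0$ such that:

- $(r,j)\in E$;
- mover $(r,j)$ does not appear in $\Omega$;
- no probe with label $j$ is drawn during the $pk$ rounds in which the pointer is in row $r$.

At least $k/40$ indices satisfy the first condition, except with probability $e^{-c'k}$ for an absolute constant $c'>0$. The numbers of draws that can violate the second and third conditions are binomial. Their means are at most

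$$
2pkN\cdot\frac kn\le\frac{2k}{C_2}\qquad\text{and}\qquad2pk\cdot\frac{2kN}n\le\frac{4k}{C_2}.
$$

Each number is at most $k/200$, except with probability $e^{-c'k}$. So $|U_r|\ge k/100$ for all $r$, except with probability $3Ne^{-c'k}$.

Fix such a pair $(E,\Omega)$, and fix every $x_{rj}$ with $j\notin U_r$. Write $x^r=(x_{rj})_{j\in U_r}$. By the triangle inequality, it suffices to bound $\mathbb E_y\big|\mathbb E_{x^1,\dots,x^N}[f_\Omega\psi]\big|$.

Let $\pi_r$ be a list of $2p$ states, to be taken on entering and on leaving row $r$ in the $p$ passes. Let $A_r(\pi_r)$ be the set of $x^r$ for which each visit takes its listed entry state to its listed exit state. By the definition of the sets $U_r$, the set $A_r(\pi_r)$ depends neither on the other $x^{r'}$ nor on $(y_j)_{j\in U_r}$. Moreover,

$$
f_\Omega=\sum_{(\pi_1,\dots,\pi_N)}\ \prod_r\mathbf 1_{A_r(\pi_r)}(x^r).
$$

The sum runs over lists consistent with each other and with $\pi$. The product sets in it are disjoint, because the run is deterministic once $\Omega$ is fixed.

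Put $c_1=(\lambda_-/\lambda_+)^2/400$. Then $V_r:=\sum_{j\in U_r}\theta_j^2\ge4c_1k\theta_0^2$. Call a term *bad* if, for some $r$, the vector $(y_j)_{j\in U_r}$ is bad for $A_r(\pi_r)$ in the sense of Lemma 7.

The function $\psi$ factors over rows. So a term that is not bad contributes at most its measure times

$$
\prod_re^{-V_r/4}\le e^{-c_1k\theta_0^2N}=e^{-c_1k/4}.
$$

These measures sum to at most one.

By disjointness, the bad terms have total measure at most

$$
\sum_r\sum_{\pi_r}\mathbb P\big(x^r\in A_r(\pi_r)\big)\,\mathbf 1\{y\text{ is bad for }A_r(\pi_r)\}.
$$

For each summand, condition on $(y_j)_{j\notin U_r}$ and apply Lemma 7. The expectation of the whole sum is at most $N2^{2pS}e^{-c_1k}$.

Altogether,

$$
\mathbb E|T_{1/2}(f_\pi\psi)|\le3Ne^{-c'k}+e^{-c_1k/4}+N2^{2pS}e^{-c_1k}.
$$

Since $N\le2^S$ and $k\ge C_1pS$, the lemma follows. ∎

**Step 5: Completing the proof.** For fixed $y$, the part of $H_\pi$ of degree at most $D_*$ equals $T_{1/2}G$ for some $G$ with $\|G\|_2\le2^{D_*}$. The operator $T_{1/2}$ is symmetric, and $|T_{1/2}(f_\pi\psi)|\le1$. Cauchy–Schwarz, Lemma 9 and (14) now give

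$$
\mathbb E_y\big|\mathbb E_x[f_\pi H_\pi\psi]\big|\le2^{D_*}\big(\mathbb E_{x,y}|T_{1/2}(f_\pi\psi)|\big)^{1/2}+2^{-25pS}\le2^{D_*}e^{-c_2k/2}+2^{-25pS}.
$$

We have $D_*=O(p^3S)$ with an absolute constant, while $k=C_1p^3S$. For large $C_1$, the first term is therefore at most $2^{-25pS}$. Summing over the at most $2^{10pS}$ terms in (13) proves (12). ∎

### C.4 Proof of Theorem 3(b)

Take $k=C_1pS$, $N=\lfloor n/(C_2k)\rfloor$ and $\iota(j)=1$. Let $x_{rj}=x_j$ for every $r$, with $x,y\in\{\pm1\}^k$ uniform. Now $X_j=Nx_j$ takes only two values, so the first coordinate of (8) is exactly

$$
b(y)+\frac{N^2}{n^2}Z,\qquad Z=\sum_j\lambda_jx_jy_j,
$$

for some function $b$ and constants $\lambda_j\in[\lambda_-,\lambda_+]$. Put $\hat Z=-\frac{n^2}{N^2}(\mu\hat w_1+b(y))$.

Record the state at the end of each mover phase and at the end of each pass. For a cyclic algorithm, each of the at most $2^{2pS}$ records occurs on a rectangle $A_\pi\times B_\pi$ of inputs $(x,y)$.

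Apply Lemma 7 to each $A_\pi$, with $\omega=C_3/\sqrt k$, $\theta_j=\omega\lambda_j$ and $\theta_0=\omega\lambda_+$. This gives

$$
\big|\mathbb E\,e^{\mathrm i\omega(Z-\hat Z)}\big|\le e^{-C_3^2\lambda_-^2/4}+2^{2pS}e^{-k\lambda_-^2/(4\lambda_+^2)}.
$$

Choose $C_3$ large, and then $C_1$ large, so that $\theta_0\le1/2$ and the right side is at most $1/2$. Since $\cos t\ge1-t^2/2$, we get $\mathbb E(Z-\hat Z)^2\ge k/C_3^2$. By (9), the expected suboptimality is

$$
\Omega(kN^4/n^4)=\Omega(k^{-3})=\Omega\big((pS)^{-3}\big).\qquad∎
$$
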